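# Truthful Location of Many Obnoxious Facilities with Optional Preferences and Minimum Distance Constraints: Tight Bounds in the Plane and in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the truthful location of any number of obnoxious facilities whose positions constrain one another. Each agent has a private location and a public set of facilities that affect her. Her utility is her total distance to these facilities, and the objective is the social utility. On a segment with pairwise minimum distance constraints, we show that the optimal deterministic approximation ratio is exactly 3. For two facilities it was known to lie between 2 and 8. Over all metric spaces and compact feasible sets, the optimal ratio is exactly 5 for deterministic mechanisms and exactly 3 for randomized ones. In the Euclidean plane the optimal ratios are exactly 5 and 2. The planar lower bounds hold in every scalene triangle under minimum distance constraints alone, when the distances may depend on the pair and the numbers of agents and facilities are unrestricted. The optimal randomized mechanism ignores the reports, and our lower bounds show that no mechanism that is strategyproof in expectation improves on its worst case. The randomized ratio on a segment remains open.

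**Keywords:** Facility location game · Obnoxious facilities · Strategyproofness in expectation · Optional preferences · Minimum distance constraints

## 1 Introduction

A planner who sites unwanted facilities would like them to be far from the residents. If she has to ask the residents where they are, they may lie to push the facilities elsewhere. Following Procaccia and Tennenholtz [13], one therefore looks for strategyproof mechanisms without payments, and measures them by the worst-case ratio between the optimal social utility and the social utility they obtain.

Han, Liu and Fang [9] studied two obnoxious facilities on a segment. In their model each agent is affected by one or both facilities, and the facilities must be a minimum distance apart. Without that constraint, each facility can be placed by a separate vote. With it, the decisions are coupled, and their deterministic guarantee weakens from 4 to 8. This raises the question of how much such coupling really costs.

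We answer this question for any number of facilities. As an example, consider a county that must site a landfill, a fuel depot, a prison and several plants. Safety codes prescribe a separation for each pair, and each resident objects to only some of the facilities. We show that a constant ratio is always achievable, whatever the constraints are. We also show that, in the plane, separation rules can make the residents' reports useless in the worst case.

### 1.1 Our Results

Throughout, locations are private, preferences are public, utilities are sums of distances, and the feasible set is compact.

In Section 3, we consider a segment with a feasible set that is invariant under reflection. This covers every system of pairwise minimum distances. A weighted vote between a placement and its mirror image (Mechanism 1) has ratio at most 3, and no deterministic strategyproof mechanism does better. In particular, the deterministic ratio in the model of [9] is exactly 3 for every minimum distance.

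In Section 4, we allow any metric space and any feasible set. A weighted vote between two placements (Mechanism 3) has ratio at most 5. A lottery that ignores the reports (Mechanism 4) has ratio at most 3. Its ratio is at most 2 in spaces of negative type, which include Euclidean spaces and trees. We prove matching lower bounds for all three guarantees, using only minimum distance constraints.

Our main result is Theorem 8: **in any scalene triangle with pairwise minimum distance constraints, no mechanism that is strategyproof in expectation guarantees a ratio below 2 for all numbers of agents and facilities.** The lower bounds under minimum distance constraints in Section 4 use pair-dependent distances and auxiliary facilities that affect no agent.

Table 1 lists the upper bounds (UB) and lower bounds (LB).

**Table 1.** Bounds for an arbitrary number of facilities.

| Space | Constraints | Deterministic | Randomized |
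|---|---|---|---|
| Segment | Minimum distances | UB = LB = **3** (Theorems 1, 2) | UB 2, LB 3/2 (Theorem 3) |
| Segment | Arbitrary | UB = LB = **5** (Theorems 4, 5) | UB 2, LB 3/2 (Theorems 6, 3) |
| Scalene triangle | Minimum distances, or arbitrary | UB = LB = **5** (Theorems 4, 5) | UB = LB = **2** (Theorems 6, 8) |
| All metric spaces | Minimum distances, or arbitrary | UB = LB = **5** (Theorems 4, 5) | UB = LB = **3** (Theorems 6, 7) |

### 1.2 Related Work

**One Obnoxious Facility.** Cheng, Yu and Zhang [3] obtained a deterministic ratio of 3 and a randomized ratio of 3/2 on a segment. They obtained 4 and 2 on networks where the facility may be placed anywhere. Their idea of voting between two far-apart outcomes underlies our deterministic mechanisms. Feigenbaum and Sethuraman [4] proved that 3 is optimal on a segment, and Theorem 2 adapts their bound to our model.

**Optional Preferences and Constraints.** Xu et al. [15] studied two facilities with a minimum distance requirement. Kanellopoulos and Voudouris [10] studied two obnoxious facilities with optional preferences and candidate locations on a line. They proved a tight deterministic bound of 3 and randomized bounds of 3/2 and 2. Li, Plaxton and Sinha [12] considered many obnoxious facilities with public locations, private preferences and nearest-facility utilities. For two *desirable* facilities with candidate locations in metric spaces, the optimal deterministic ratio for social cost is $2n-1$ [11], in contrast with our constant bounds.

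**Truthful Lotteries.** Gibbard [6] showed that truthful *ordinal* voting rules are mixtures of rules that consult one voter and rules that use two alternatives. Our mechanisms may use cardinal information, so his theorem does not apply. Cardinal rules were studied by Gibbard [7], by Barberà, Bogomolnaia and van der Stel [1], and by Filos-Ratsikas and Miltersen [5]. In particular, [1] shows that twice continuously differentiable truthful rules are mixtures of one-voter rules. We need a weaker conclusion without any regularity assumption, and prove it as Proposition 1.

The closest works are [9] and [10]. Our results differ from theirs in three ways: (1) the number of facilities is arbitrary; (2) the general mechanisms work for every metric and compact feasible set; and (3) in the plane and in metric spaces, the randomized bounds are tight.

## 2 Preliminaries

There are agents $N=\{1,\dots,n\}$ and facilities $F_1,\dots,F_k$ in a metric space $(X,\delta)$. Agent $i$ has a private location $x_i\in X$ and a public nonzero preference $p_i\in\{0,1\}^k$, where $p_{ij}=1$ means that $F_j$ affects her.

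A *placement* $\mathbf y=(y_1,\dots,y_k)$ must belong to a public, nonempty, compact set $Y\subseteq X^k$. *Minimum distance constraints* are the case
$$Y=\{\mathbf y\in X^k:\ \delta(y_j,y_l)\ge d_{jl}\text{ for all }j<l\},\qquad d_{jl}\ge0 .$$
We call $(X,\delta,Y,\mathbf p)$ an *environment*. The model of [9] has $X=[0,1]$, $k=2$ and $d_{12}=d$.

The utility of agent $i$ and the social utility are
$$u_i(\mathbf y)=\sum_j p_{ij}\,\delta(x_i,y_j),\qquad SU(\mathbf y)=\sum_i u_i(\mathbf y).$$
For lotteries we take expectations. Let $OPT=\max_{\mathbf y\in Y}SU(\mathbf y)$.

A mechanism $f$ knows the environment. It maps the reported locations $\mathbf x$ to a placement in $Y$, or to a lottery over $Y$. It is *strategyproof* if no agent can ever raise her expected utility by misreporting. It is *group strategyproof* if no joint misreport strictly benefits all of its participants.

The *approximation ratio* of $f$ is the least $R$ such that $OPT\le R\cdot SU(f(\mathbf x))$ for all $\mathbf x$. A lower bound of $L$ for a class of environments means that, for every $R<L$, some environment in the class has no strategyproof mechanism with ratio at most $R$.

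Define the public quantities
$$D_i(\mathbf y,\mathbf z)=\sum_jp_{ij}\,\delta(y_j,z_j),\qquad D=\sum_iD_i .$$
The triangle inequality gives
$$|u_i(\mathbf y)-u_i(\mathbf z)|\le D_i(\mathbf y,\mathbf z)\le u_i(\mathbf y)+u_i(\mathbf z).\tag{1}$$

A *weighted vote* uses two placements $\mathbf a,\mathbf b$ and nonnegative weights, all independent of the reports. Agent $i$ votes for $\mathbf a$ if $u_i(\mathbf a)\ge u_i(\mathbf b)$ at her reported location, and for $\mathbf b$ otherwise. The placement with more weight wins, with ties going to $\mathbf a$.

**Lemma 1.** *Every weighted vote is group strategyproof.*

*Proof.* Agents who strictly prefer the losing placement already vote for it, so they cannot increase its weight. ∎

## 3 Special Setting

In this section $X$ is a segment, which we center as $[-\frac12,\frac12]$, and $Y=-Y$. Minimum distance constraints always have this symmetry.

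### 3.1 Deterministic Mechanism

Let $\mathbf a\in Y$ maximize $\sum_{i,j}p_{ij}|a_j|$, and put
$$m_i=\sum_jp_{ij},\qquad r_i=\sum_jp_{ij}|a_j|,\qquad s_i=\Big|\sum_jp_{ij}a_j\Big| .$$
Since $|x_i-y_j|\le|x_i|+|y_j|$, the choice of $\mathbf a$ gives
$$OPT\le\sum_i(m_i|x_i|+r_i).\tag{2}$$

**Mechanism 1.** Hold a weighted vote between $\mathbf a$ and $-\mathbf a$, in which agent $i$ has weight $r_i+s_i$.

In the model of [9], this is a simple majority vote between the two ways of putting the facilities at opposite endpoints.

**Theorem 1.** *In the special setting, Mechanism 1 is group strategyproof and has approximation ratio at most 3.*

*Proof.* Group strategyproofness follows from Lemma 1. By symmetry, suppose that $\mathbf a$ wins. For every agent,
$$u_i(\pm\mathbf a)\ge\Big|m_ix_i\mp\sum_jp_{ij}a_j\Big| .\tag{3}$$
Thus $u_i(\mathbf a)\ge m_i|x_i|-s_i$, and so
$$m_i|x_i|+r_i\le u_i(\mathbf a)+(r_i+s_i).\tag{4}$$

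If $i$ voted for $\mathbf a$, then $u_i(\mathbf a)=\max\{u_i(\mathbf a),u_i(-\mathbf a)\}$. This is at least $m_i|x_i|+s_i$ by (3), and at least $r_i$ by (1). Therefore
$$m_i|x_i|+r_i\le u_i(\mathbf a)+2r_i-(r_i+s_i)\le3u_i(\mathbf a)-(r_i+s_i).\tag{5}$$

Sum (5) over the agents who voted for $\mathbf a$, and (4) over the others. Since $\mathbf a$ won, the weight terms have a nonpositive total. By (2), $OPT\le3\,SU(\mathbf a)$. ∎

**Theorem 2.** *Suppose that $X$ is a segment and that some facility has at least two feasible positions. With two agents affected only by that facility, every deterministic strategyproof mechanism has approximation ratio at least 3.*

The proofs of Theorem 2, Lemma 2 and Proposition 1 are in the appendix.

### 3.2 Randomized Mechanism

**Mechanism 2.** Return $\mathbf a$ or $-\mathbf a$, each with probability $\frac12$.

**Theorem 3.** *In the special setting, Mechanism 2 is group strategyproof and has approximation ratio at most 2. For $k=2$ and $d_{12}=1$, no randomized strategyproof mechanism guarantees a ratio below $3/2$.*

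*Proof.* The mechanism ignores the reports. Agent $i$ has expected utility
$$\sum_jp_{ij}\max\{|x_i|,|a_j|\}\ge\tfrac12(m_i|x_i|+r_i),$$
so (2) gives the upper bound.

The lower bound uses the argument of [10]. Take two agents at $-\varepsilon$ and $\varepsilon$, both affected only by $F_1$. By symmetry, assume that $y_1=-\frac12$ with probability at least $\frac12$. By strategyproofness, this remains true when the first agent moves to $-\frac12$. The expected social utility is then at most 1, while $OPT=\frac32-\varepsilon$. ∎

## 4 General Setting

We now allow any metric space and any feasible set. The next lemma shows that minimum distance constraints in a triangle can express any finite set of interior placements.

**Lemma 2.** *Let $T\subset\mathbb R^2$ be a closed scalene triangular region, and let $Y_0\subset(\operatorname{int}T)^k$ be finite and nonempty. One can add finitely many facilities and choose minimum distances so that the feasible set in $T$, projected onto the first $k$ facilities, is exactly $Y_0$.*

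In our applications, the added facilities affect no agent.

### 4.1 Deterministic Mechanisms

**Mechanism 3.** Choose $\mathbf a,\mathbf b\in Y$ maximizing $D(\mathbf a,\mathbf b)$. Hold a weighted vote between them, in which agent $i$ has weight $D_i(\mathbf a,\mathbf b)$.

**Theorem 4.** *In every environment, Mechanism 3 is group strategyproof and has approximation ratio at most 5.*

*Proof.* Group strategyproofness follows from Lemma 1. Suppose that $\mathbf a$ wins. By (1), each agent who voted for it has utility at least half her weight. Hence $SU(\mathbf a)\ge D(\mathbf a,\mathbf b)/4$. For every $\mathbf y\in Y$,
$$SU(\mathbf y)\le SU(\mathbf a)+D(\mathbf a,\mathbf y)\le SU(\mathbf a)+D(\mathbf a,\mathbf b)\le5\,SU(\mathbf a).\qquad∎$$

**Theorem 5.** *Deterministic strategyproof mechanisms have a lower bound of 5 in each of the following classes:*

1. *a segment with three agents, three facilities and three feasible placements;*
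2. *any fixed scalene triangle with three agents and minimum distance constraints.*

*Proof.* The second claim follows from the first by placing the segment inside the triangle and applying Lemma 2.

For the first claim, let $X=[0,1]$ and let $\varepsilon>0$ be small. Index agents, facilities and placements by $\mathbb Z_3$. Agent $i$ is affected only by $F_i$. This facility is at $0$, $1-\varepsilon$ and $1$ in placements $i$, $i+1$ and $i+2$, respectively. We use three types of locations for agent $i$:

| Type | Location | Ranking of placements |
|---|---|---|
| 1 | $[0,\frac{1-\varepsilon}2)$ | $i+2\succ i+1\succ i$ |
| 2 | $(\frac{1-\varepsilon}2,\frac12)$ | $i+2\succ i\succ i+1$ |
| 3 | $(\frac12,1-\frac\varepsilon2)$ | $i\succ i+2\succ i+1$ |

The rankings are strict, so the outcome of a strategyproof mechanism is a function $g(t_0,t_1,t_2)$ of the types. Strategyproofness also gives two rules.

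- (a) When agent $i$ goes from type 1 to type 2, the only possible change of outcome is from $i+1$ to $i$.
- (b) When she goes from type 2 to type 3, the only possible change is from $i+2$ to $i$.

Suppose that the ratio is less than $(5-4\varepsilon)/(1+4\varepsilon)$. We claim that if agent $c$ has type 3 and the others have type 1, then the outcome is $c$. Suppose instead that it is $a\ne c$. Put agent $c$ at $1-\varepsilon$, agent $a$ at $0$, and the third agent at $\frac12-\varepsilon$. Placement $a$ has social utility at most $\frac12+2\varepsilon$, while placement $c$ has at least $\frac52-2\varepsilon$. This contradicts the assumed ratio.

Thus $g(1,3,1)=1$ and $g(1,1,3)=2$. By cyclic symmetry, assume that $g(1,1,1)=0$. Then:

1. Rule (a) for agent 1 gives $g(1,2,1)=0$.
2. Rules (a) and (b) for agent 2 give $g(1,1,2)\in\{0,2\}\cap\{1,2\}$, so $g(1,1,2)=2$.
3. Rule (a), applied to these two profiles, gives $g(1,2,2)\in\{0,2\}\cap\{1,2\}$, so $g(1,2,2)=2$.
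4. Rule (b) for agent 1 gives $g(1,3,2)=2$.

But $g(1,3,1)=1$ and rule (a) for agent 2 give $g(1,3,2)=1$, a contradiction. Let $\varepsilon\to0$. ∎

### 4.2 Randomized Mechanisms

Our lottery is a measure of maximal distance energy, an object studied by Björck [2]. The two randomized mechanisms of [9] are instances of it.

**Mechanism 4.** Return a lottery $\mu$ on $Y$ that maximizes $I(\mu)=\mathbb E\,D(\mathbf y,\mathbf y')$, where $\mathbf y,\mathbf y'$ are independent samples from $\mu$.

A maximizer exists because $Y$ is compact.

A metric space has *negative type* if
$$2\,\mathbb E\,\delta(U,Z)\ge\mathbb E\,\delta(U,U')+\mathbb E\,\delta(Z,Z')\tag{6}$$
whenever $U,U',Z,Z'$ are independent and compactly supported, with $U'$ distributed as $U$ and $Z'$ as $Z$ (see [14]). On a line, the left side minus the right side equals $2\int(\Pr[U\le t]-\Pr[Z\le t])^2dt$. Averaging over projections gives (6) in Euclidean spaces. Summing over coordinates or edges gives it in $\ell_1$ and in trees.

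**Theorem 6.** *In every environment, Mechanism 4 is group strategyproof and has approximation ratio at most 3. If the space has negative type, its ratio is at most 2.*

*Proof.* The mechanism ignores the reports. Let $\mathbf z$ be an optimal placement and let $\mathbf y\sim\mu$. Mixing $\mu$ with probability $t$ of $\mathbf z$ cannot increase the energy, so
$$(1-t)^2I(\mu)+2t(1-t)\,\mathbb E\,D(\mathbf z,\mathbf y)\le I(\mu).$$
Letting $t\to0$ gives $\mathbb E\,D(\mathbf z,\mathbf y)\le I(\mu)$. By (1), $I(\mu)\le2\,SU(\mu)$. Hence
$$OPT\le SU(\mu)+\mathbb E\,D(\mathbf z,\mathbf y)\le3\,SU(\mu).$$

For negative type, apply (6) with $U=y_j$ and with $Z$ equal to $x_i$ or $z_j$, each with probability $\frac12$. This gives
$$\mathbb E\,\delta(x_i,y_j)+\mathbb E\,\delta(z_j,y_j)\ge\mathbb E\,\delta(y_j,y'_j)+\tfrac12\delta(x_i,z_j).$$
Multiplying by $p_{ij}$ and summing, we get $SU(\mu)+\mathbb E\,D(\mathbf z,\mathbf y)\ge I(\mu)+\frac12OPT$. Therefore $SU(\mu)\ge\frac12OPT$. ∎

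The matching lower bounds use an inequality about voting. Let $A$ be a finite set of at least two alternatives. Let $V=\mathbb R^A$, and let $\Delta\subset V$ be the set of lotteries on $A$. A rule $P:V^n\to\Delta$ is *truthful* if
$$\langle v_i,P(v_i,v_{-i})\rangle\ge\langle v_i,P(v_i',v_{-i})\rangle\qquad\text{for all }i,\ v,\ v_i' .$$

**Proposition 1.** *Every truthful rule $P$ is Lebesgue measurable. Moreover, there are measurable maps $Q_i:V\to\Delta$ and weights $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ such that, coordinatewise,*
$$P(v)\le2\sum_{i=1}^n\lambda_iQ_i(v_i)\qquad\text{for almost every }v\in V^n.\tag{7}$$

Thus, at generic profiles, a truthful rule is unlikely to find a good outcome that no single report reveals. The maps $Q_i$ need not be truthful.

**Theorem 7.** *In general metric spaces, randomized strategyproof mechanisms have a lower bound of 3. This holds for one facility with finitely many candidate locations, and also for three facilities under minimum distance constraints.*

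*Proof.* Let $|A|=s^2$ with $s\ge2$, and let $X=A\cup[1,3]^A$. Distinct points of $A$ are at distance 2. The cube carries the sup metric, and $\delta(x,a)=x(a)$ for $x$ in the cube and $a\in A$. This is a metric, because all coordinates lie in $[1,3]$. Every agent is affected by $F_1$, which must be placed in $A$.

To enforce this by minimum distances, add two points at distance 6 from each other, 4 from all of $A$, and 3 from all of the cube. Add two facilities that affect nobody, and set $d_{23}=6$ and $d_{12}=d_{13}=4$. Then $F_2,F_3$ occupy the new points and $F_1$ lies in $A$.

The location of an agent in the cube is her utility vector. A strategyproof mechanism therefore defines a truthful rule $P$ on $V^n$, if we replace each vector outside the cube by a positive affine image inside it.

Choose $c\in A$ uniformly. Given $c$, independently for each $i$, let $H_i$ be a uniform $s$-element subset of $A$ containing $c$. Fix $\varepsilon\in(0,1)$. Draw the coordinates $x_i(a)$ independently and uniformly from $[3-\varepsilon,3]$ for $a\in H_i$, and from $[1,1+\varepsilon]$ otherwise. The profile has a density, and $OPT\ge(3-\varepsilon)n$ always.

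Given $x_i$, the point $c$ is uniform on $H_i$. So for $l\ne i$ and every $a$,
$$\Pr[a\in H_l\mid x_i]\le\frac1s+\frac{s-1}{s^2-1}\le\frac2s .$$
By (7), $\sum_l\mathbb E\langle\mathbf 1_{H_l},P(\mathbf x)\rangle\le2(1+2n/s)$. The expected social utility is therefore at most $(1+\varepsilon)n+4+8n/s$. Let $n,s\to\infty$ and $\varepsilon\to0$. ∎

In the plane, we hide a vector of signs and let each agent know one of them. Let $A=\{-1,1\}^n$, and define vectors in $V$ by
$$\chi_i(a)=a_i,\qquad W_\sigma(a)=\frac1n\sum_i\sigma_ia_i\quad(\sigma\in A).$$
Our construction controls only finitely many profiles, and these could all lie in the exceptional set of (7). The next lemma removes this difficulty. It matters that its grid size does not depend on the scale $\rho$.

**Lemma 3.** *For every $n$ and $\varepsilon>0$ there is an integer $M$ with the following property. Put $\Gamma=\{0,\dots,M-1\}^A$. For every $\rho>0$ and every truthful rule $P$, there are $\sigma\in A$ and $\gamma_1,\dots,\gamma_n\in\Gamma$ such that*
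$$\big\langle W_\sigma,\ P(\sigma_1\chi_1+\rho\gamma_1,\dots,\sigma_n\chi_n+\rho\gamma_n)\big\rangle\le\frac2{\sqrt n}+\varepsilon .$$

*Proof.* Let $t=2n/\varepsilon$ and $M\ge4n2^nt/\varepsilon$. Choose $\sigma\in A$, $\gamma_i\in\Gamma$ and $e_i\in[0,1)^A$ independently and uniformly. Set
$$z_i=\sigma_i\chi_i+\rho\gamma_i,\qquad v_i=z_i+\rho e_i,\qquad v_i'=v_i+\rho tW_\sigma .$$

Suppose that voter $i$ changes her report from $z_i$ to $v_i'$, and the lottery changes from $q$ to $q'$. Adding her two truthfulness inequalities gives $\langle e_i+tW_\sigma,q'-q\rangle\ge0$. Hence $\langle W_\sigma,q'-q\rangle\ge-1/t$. Changing the voters one at a time, we obtain
$$\langle W_\sigma,P(z)\rangle\le\langle W_\sigma,P(v')\rangle+\varepsilon/2 .$$

Given $\sigma$, the profile $v$ is uniform on a cube of side $\rho M$ in dimension $n2^n$. The profile $v'$ is uniform on a translate of this cube by at most $\rho t$ in each coordinate. Their total variation distance is at most $n2^nt/M\le\varepsilon/4$. Since $|W_\sigma|\le1$,
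$$\mathbb E\langle W_\sigma,P(v')\rangle\le\mathbb E\langle W_\sigma,P(v)\rangle+\varepsilon/2 .$$

Given $(\sigma_i,v_i)$, the other signs are independent and uniform. So $\mathbb E[W_\sigma(a)^2\mid\sigma_i,v_i]=1/n$ for every $a$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\langle W_\sigma,P(v)\rangle\le2\sum_i\lambda_i\,\mathbb E\langle|W_\sigma|,Q_i(v_i)\rangle\le\frac2{\sqrt n}.$$
Thus the claimed inequality holds on average, and hence for some $\sigma,\gamma_1,\dots,\gamma_n$. ∎

**Theorem 8.** *Let $T$ be a scalene triangle, let $n\ge1$, and let $1\le R<2/(1+2/\sqrt n)$. There is an environment in $T$ with $n$ agents, finitely many facilities and only minimum distance constraints, in which no randomized strategyproof mechanism has approximation ratio at most $R$. Consequently, the optimal ratio over all such environments and all $n$ is exactly 2.*

*Proof.* Suppose that every such environment has a strategyproof mechanism with ratio at most $R$. By scaling and Lemma 2, the same holds for every finite feasible set in the closed unit disc.

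Each facility below affects one agent and has a positive rational weight. Weights are implemented by clearing denominators and using coincident copies of facilities.

Fix $\varepsilon\in(0,\frac12)$, and take $M$ and $\Gamma$ from Lemma 3. We construct one feasible placement for each $a\in A$. Each location of an agent then determines a utility vector in $V$.

The building block is a *pair*: two facilities of weight $\omega$ on a coordinate axis. In placement $a$ they lie at distance $\theta(a)$ on either side of a fixed center. The pair contributes $2\omega\theta(a)$ to the utility at its center. At any point of the axis at distance at least $\max_a\theta(a)$ from the center, its contribution does not depend on $a$.

*Step 1: the horizontal axis.* Give agent $i$ a main facility of weight 1, located at $(-a_i,0)$ in placement $a$. At $(x,0)$, with $|x|\le1$, it contributes $1+xa_i$.

Choose distinct numbers $r_\gamma\in(1-\varepsilon,1)$ for $\gamma\in\Gamma$, and a rational $\omega>0$ with $4|\Gamma|\omega\le\varepsilon$. Choose $\rho\in(0,1/M)$ so that $\rho M/\omega$ is smaller than every gap between the numbers $\frac12$, $1$ and $r_\gamma$.

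For each $s\in\{-1,1\}$ and $\gamma\in\Gamma$, give agent $i$ a horizontal pair of weight $\omega$ with center $(sr_\gamma,0)$ and
$$\theta(a)=\frac{r_\gamma\,\rho\,\gamma(a)}{2\omega}.$$
Her utility vector at $(sr_\gamma,0)$ is now $r_\gamma(s\chi_i+\rho\gamma)$ plus a constant vector. At the origin it is a constant vector. We call the vectors $s\chi_i+\rho\gamma$ her *grid vectors*. They are distinct because $\rho M<1$.

*Step 2: the vertical axis.* Let $S=\{v^1,\dots,v^L\}\subset V$ be any finite set containing the grid vectors of all agents. Let $\hat v^l\in[0,1]^A$ be a positive affine image of $v^l$. Choose a rational $\omega'>0$ with $2L\omega'\le\varepsilon$.

For $0<\eta<1/(L+1)$ and each $l$, give each agent a vertical pair of weight $\omega'$ with center $(0,l\eta)$ and $\theta(a)=\eta\,\hat v^l(a)$.

Let $\eta\to0$ with everything else fixed. All horizontal facilities are at distance at least $\frac12$ from the origin. Their distances to $(0,l\eta)$ therefore differ from their distances to the origin by $O(\eta^2)$. Up to constant vectors, the utility vector of agent $i$ is
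$$
\begin{aligned}
&r_\gamma(s\chi_i+\rho\gamma)+O(\eta)&&\text{at }(sr_\gamma,0),\\
&2\omega'\eta\,\big(\hat v^l+O(\eta)\big)&&\text{at }(0,l\eta).
\end{aligned}\tag{8}
$$

*Step 3: a voting rule.* For each $\eta$, take a strategyproof mechanism with ratio at most $R$ in this environment. Define $P_\eta:S^n\to\Delta$ by running it on the following locations. If the vector of voter $i$ is her grid vector $s\chi_i+\rho\gamma$, put her at $(sr_\gamma,0)$. If it is any other $v^l$, put her at $(0,l\eta)$.

Consider a profile $z$ with $z_i=\sigma_i\chi_i+\rho\gamma_i$. Each agent's pairs have total weight at most $2\varepsilon$, and all distances are at most 2. Her utility in placement $a$ thus lies between $1+\sigma_ia_i-\varepsilon$ and $1+\sigma_ia_i+5\varepsilon$. Taking $a=\sigma$ gives $OPT\ge(2-\varepsilon)n$. Hence
$$1+\langle W_\sigma,P_\eta(z)\rangle+5\varepsilon\ge\frac{2-\varepsilon}R .\tag{9}$$

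Along a subsequence $\eta\to0$, the maps $P_\eta$ converge. By (8), after dividing by the positive scale factors, the limit satisfies all truthfulness inequalities on $S^n$. It also satisfies (9) at every grid profile.

*Step 4: compactness.* The grid vectors do not depend on $S$. Each truthfulness inequality, and each instance of (9), defines a closed subset of the compact product space $\Delta^{V^n}$. By Step 3, any finitely many of these subsets have a common point. So there is a truthful rule on all of $V^n$ that satisfies (9) at every grid profile. Lemma 3 now gives
$$R\ge\frac{2-\varepsilon}{1+2/\sqrt n+6\varepsilon},$$
which is false for small $\varepsilon$. This proves the first claim. The second follows by letting $n\to\infty$ and using Theorem 6. ∎

## 5 Conclusions and Future Work

We determined the worst-case cost of coupling obnoxious facilities with public optional preferences, except for randomized mechanisms on a segment. On a segment, pairwise distance constraints leave the deterministic ratio at its single-facility value of 3, while arbitrary constraints raise it to 5. In the plane, minimum distances already force the ratios 5 and 2. In general metric spaces they force 5 and 3.

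The randomized ratio on a segment lies between 3/2 and 2. Our planar proof needs a second direction along which an agent is nearly indifferent, so it does not apply there.

The compactness argument in Theorem 8 gives no explicit bound on the number of facilities. It would be useful to know the planar ratio for fixed $k$, for one common minimum distance, or for symmetric regions such as a square. Finally, our mechanisms optimize over the feasible set, and we have not addressed their running time under general constraints.

## References

1. Barberà, S., Bogomolnaia, A., van der Stel, H.: Strategy-proof probabilistic rules for expected utility maximizers. Mathematical Social Sciences 35(2), 89–103 (1998)
2. Björck, G.: Distributions of positive mass, which maximize a certain generalized energy integral. Arkiv för Matematik 3, 255–269 (1956)
3. Cheng, Y., Yu, W., Zhang, G.: Strategy-proof approximation mechanisms for an obnoxious facility game on networks. Theoretical Computer Science 497, 154–163 (2013)
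4. Feigenbaum, I., Sethuraman, J.: Strategyproof mechanisms for one-dimensional hybrid and obnoxious facility location models. arXiv:1412.3414 (2014)
5. Filos-Ratsikas, A., Miltersen, P.B.: Truthful approximations to range voting. arXiv:1307.1766 (2013)
6. Gibbard, A.: Manipulation of schemes that mix voting with chance. Econometrica 45(3), 665–681 (1977)
7. Gibbard, A.: Straightforwardness of game forms with lotteries as outcomes. Econometrica 46(3), 595–614 (1978)
8. Hagerty, K.M., Rogerson, W.P.: Robust trading mechanisms. Journal of Economic Theory 42(1), 94–107 (1987)
9. Han, X., Liu, W., Fang, Q.: Truthful two-obnoxious-facility location games with optional preferences and minimum distance constraint. arXiv:2508.08036 (2025)
10. Kanellopoulos, P., Voudouris, A.A.: Constrained truthful obnoxious two-facility location with optional preferences. arXiv:2410.16131 (2024)
11. Kanellopoulos, P., Voudouris, A.A.: Truthful two-facility location with candidate locations in metric spaces. arXiv:2610.18006 (2026)
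12. Li, F., Plaxton, C.G., Sinha, V.B.: The obnoxious facility location game with dichotomous preferences. Theoretical Computer Science 961, 113930 (2023)
13. Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money. ACM Transactions on Economics and Computation 1(4), 1–26 (2013)
14. Schoenberg, I.J.: Metric spaces and positive definite functions. Transactions of the American Mathematical Society 44(3), 522–536 (1938)
15. Xu, X., Li, B., Li, M., Duan, L.: Two-facility location games with minimum distance requirement. Journal of Artificial Intelligence Research 70, 719–756 (2021)

## A Appendix

### Proof of Theorem 2

Write the segment as $[0,1]$, and let $f(x_1,x_2)$ be the position of the relevant facility. Moving the agents to $z$ one at a time shows that $f(z,z)$ is a point of the range of $f$ farthest from $z$. So the range has a minimum $a=f(1,1)$ and a maximum $b=f(0,0)$. If $a=b$, the ratio is infinite at $(a,a)$.

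Otherwise, let $c=(a+b)/2$ and $0<\varepsilon<(b-a)/4$. Then $f(z,z)=b$ for $z<c$, and $f(z,z)=a$ for $z>c$. Each agent can copy the other's report, so strategyproofness gives
$$
\begin{aligned}
f(c-\varepsilon,z)&\in\{a\}\cup[b-2\varepsilon,b]&&\text{for }z>c,\\
f(z,c+\varepsilon)&\in[a,a+2\varepsilon]\cup\{b\}&&\text{for }z<c.
\end{aligned}
$$
Thus $f(c-\varepsilon,c+\varepsilon)\in\{a,b\}$. By symmetry, assume that it equals $a$.

Then $f(a,c+\varepsilon)\ne b$, since otherwise the agent at $c-\varepsilon$ would report $a$. Hence $f(a,c+\varepsilon)\in[a,a+2\varepsilon]$, and the social utility at this profile is $\frac12(b-a)+\varepsilon$. Position $b$ gives $\frac32(b-a)-\varepsilon$. Let $\varepsilon\to0$. ∎

### Proof of Lemma 2

All minimum distances not specified below are 0.

*Fixing the corners.* Write the corners as $B_1=(0,0)$, $B_2=(c,0)$ and $B_3=(s,h)$, where $B_1B_2$ is the longest side and $h>0$. Then $0<s<c$ and $s\ne c/2$. Add three facilities whose minimum distances are the corresponding side lengths.

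The first two must occupy $B_1$ and $B_2$ in some order. Depending on that order, let $C$ be $B_3$ or its mirror image $(c-s,h)$. The third facility must be at least as far as $C$ from both $B_1$ and $B_2$. Every other point of $[0,c]\times[0,h]$ is strictly closer than $C$ to one of them. So the third facility is at $C$. The mirror image is not in $T$, so the three facilities are at $B_1,B_2,B_3$ in this order.

*Fixing a facility at $q\in T$.* Require distance at least $|q-B_l|$ from each corner facility. For a point $y=\sum_l\alpha_lB_l$ of $T$, written as a convex combination,
$$\sum_l\alpha_l\big(|y-B_l|^2-|q-B_l|^2\big)=-|y-q|^2 .$$
Hence $q$ is the only allowed position.

*Confining a facility to a finite set $Z\subset\operatorname{int}T$.* Choose $r>0$ so that the discs of radius $3r$ about the points of $Z$ are disjoint and lie in $T$.

For $z\in Z$, take the four open discs of radius $r$ centered at $z\pm(r,0)$ and $z\pm(0,r)$. They miss $Z$ and cover $\{y:0<|y-z|<r\}$. The points of $T$ at distance at least $r$ from $Z$ form a compact set. Cover it by finitely many open discs of radius $r$ centered in it. These also miss $Z$.

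Fix a new facility at the center of each disc, and require the given facility to be at distance at least $r$ from all of them. Its allowed positions are then exactly $Z$.

*Selecting a placement.* Confine each $F_j$ to $Z_j=\{y_j:\mathbf y\in Y_0\}$. Add a selector facility, confined to distinct interior points $s_{\mathbf y}$, $\mathbf y\in Y_0$, that lie outside all the $Z_j$. Let $\eta$ be the least distance between distinct points among the $s_{\mathbf y}$ and the sets $Z_j$.

For each $\mathbf y\in Y_0$, each $j$ and each $z\in Z_j\setminus\{y_j\}$, add a facility confined to $\{s_{\mathbf y},z\}$. Require it to be at distance at least $\eta$ from both the selector and $F_j$. It can be placed unless the selector is at $s_{\mathbf y}$ and $F_j$ is at $z$.

Therefore, with the selector at $s_{\mathbf y}$, all constraints can be met exactly when $(F_1,\dots,F_k)$ is at $\mathbf y$. ∎

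### Proof of Proposition 1

Fix the reports of all voters except $i$. Her *value function* is
$$g(w)=\langle w,P(w,v_{-i})\rangle=\max_{w'}\langle w,P(w',v_{-i})\rangle .$$
It is convex, positively homogeneous and Lipschitz, and $P(w,v_{-i})$ is a subgradient at $w$. In particular, $P(w,v_{-i})=\nabla g(w)$ for almost every $w$.

We prove measurability by induction on $n$. The case $n=1$ follows from the last identity. For $n>1$, the function $\langle v_1,P(v)\rangle$ is continuous in $v_1$ and, by induction, measurable in $v_{-1}$. It is therefore jointly measurable, and so are its one-sided partial derivatives in $v_1$. These derivatives bound the coordinates of $P$ from both sides. They agree almost everywhere by convexity and Fubini's theorem. Hence $P$ is measurable.

For a function $g$ on $V$, write
$$g^\circ(w)=g(w)-g(-w),$$
and write $g\equiv h$ if $g-h$ is linear. We show that, up to $\equiv$, the function $g^\circ$ of a voter is almost everywhere independent of the other reports, and that these functions add when voters merge.

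**Lemma 4.** *For each voter $i$ of a truthful rule there is a function $o$ such that her value function satisfies $g^\circ\equiv o$ for almost every $v_{-i}$.*

*Proof.* Let $F(x)=\mathbb E\,P(x+\xi)$, where $\xi$ is a standard Gaussian vector in $V^n$. Since $P$ is bounded, $F$ equals its Taylor series at 0 everywhere.

For $j\in\mathbb Z_{\ge0}^n$, let $T_j$ be the tensor of derivatives of $F$ at 0 that has $j_l$ derivatives in the block $x_l$ for each $l$. It has $1+\sum_lj_l$ indices, all in $A$, one of which is the output coordinate.

For each $l$, the map $F$ is the gradient in $x_l$ of the Gaussian smoothing of $\langle v_l,P(v)\rangle$. So any derivative index can be exchanged with the output index. These exchanges generate all permutations, and hence $T_j$ is fully symmetric. Write $\operatorname{tr}$ for the contraction of any two indices.

For each $t>0$, homogeneity of the value function gives $P(tv_l,v_{-l})=P(v)$ almost everywhere. Thus
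$$F(x)=\mathbb E\,P(tx_l+t\xi_l,\ x_{-l}+\xi_{-l}).$$
Differentiating at $t=1$ and using the heat equation gives
$$\sum_{a\in A}\Big(x_l(a)\frac{\partial F}{\partial x_l(a)}+\frac{\partial^2F}{\partial x_l(a)^2}\Big)=0 .$$
Taking derivatives at 0, we obtain
$$\operatorname{tr}T_{j+2\mathbf e_l}=-j_lT_j ,$$
where $\mathbf e_l$ is the $l$th unit multi-index. For $l\ne i$, evaluate $\operatorname{tr}T_{j+2\mathbf e_i+2\mathbf e_l}$ by this formula in two ways. The result is
$$j_l\,T_{j+2\mathbf e_i}=j_i\,T_{j+2\mathbf e_l}.$$
The right side vanishes when $j_i=0$. Induction on $j_i$ now shows that $T_j=0$ whenever $j_i$ is even and positive and $j_l>0$ for some $l\ne i$.

The Taylor series of $F(x_i,x_{-i})+F(-x_i,x_{-i})$ contains only even degrees in $x_i$. So this function is the sum of a function of $x_i$ and a function of $x_{-i}$. It is the Gaussian smoothing of
$$E(v)=P(v_i,v_{-i})+P(-v_i,v_{-i}).$$
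Being such a sum, it is also the Gaussian smoothing of
$$\mathbb E\,E(v_i,\xi_{-i})+\mathbb E\,E(\xi_i,v_{-i})-\mathbb E\,E(\xi).$$
Gaussian smoothing is injective on bounded measurable functions, up to null sets. Hence $E(v)=\alpha(v_i)+\beta(v_{-i})$ almost everywhere, for some functions $\alpha$ and $\beta$.

For almost every $v_{-i}$, the Lipschitz function $g^\circ$ therefore has gradient $\alpha(w)+\beta(v_{-i})$ at almost every $w$. Any two such functions have gradients differing by a constant, and both vanish at 0. So they differ by a linear function. ∎

Next consider a truthful rule with two voters. For vectors $u,v\in V$, put
$$G_v(w)=\langle w,P(w,v)\rangle,\qquad H_u(w)=\langle w,P(u,w)\rangle,\qquad K(w)=\langle w,P(w,w)\rangle .$$
The function $K$ is the support function of the range of $P$, as one sees by changing the reports to $w$ one at a time. All three functions are continuous and positively homogeneous. Let
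$$\Phi_{u,v}=K-G_v-H_u .$$
The next proof compares two envelope formulas, as in the analysis of bilateral trade by Hagerty and Rogerson [8].

**Lemma 5.** *If $u,v$ are linearly independent, then $\Phi_{u,v}$ is linear on the cone generated by $u$ and $v$, and $\Phi_{u,v}^\circ$ is affine on the segment $[u,v]$.*

*Proof.* For $s,t\in[0,1]$, let
$$w_t=u+t(v-u),\qquad p(s,t)=P(w_s,w_t),\qquad y(s,t)=\langle v-u,p(s,t)\rangle .$$
The convex function $s\mapsto\langle w_s,p(s,t)\rangle$ has subgradient $y(s,t)$, and so does $t\mapsto\langle w_t,p(s,t)\rangle$. Hence $y$ is nondecreasing in each variable.

Fix $r\in(0,1)$ at which the monotone function $t\mapsto y(t,t)$ is differentiable. For $s\le r\le t$, define
$$q(s,t)=p(s,t)-p(s,r)-p(r,t)+p(r,r),\qquad z(s,t)=\langle v-u,q(s,t)\rangle .$$
Since $q(r,t)=q(s,r)=0$, integrating the subgradients gives
$$\langle w_s,q(s,t)\rangle=-\int_s^rz(s',t)\,ds',\qquad\langle w_t,q(s,t)\rangle=\int_r^tz(s,t')\,dt'.\tag{10}$$
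Subtracting the first identity from the second yields
$$(t-s)\,z(s,t)=\int_s^rz(s',t)\,ds'+\int_r^tz(s,t')\,dt'.\tag{11}$$

By monotonicity, $|z(s,t)|\le2(y(t,t)-y(s,s))$. By the choice of $r$, there is therefore a least finite $C\ge0$ with $|z(s,t)|\le C(t-s)$ for all $s\le r\le t$. Substituting this bound in (11) gives
$$(t-s)|z(s,t)|\le C\Big[(t-s)^2-\frac{(t-r)^2+(r-s)^2}2\Big]\le\frac34C(t-s)^2 .$$
So $C=0$ and $z$ vanishes. By (10), $q(0,1)$ is orthogonal to $u$ and $v$, and hence to $w_r$. This says that
$$\Phi_{u,v}(w_r)=-\langle w_r,P(u,v)\rangle .$$
The identity holds for almost every $r$. By continuity and homogeneity it holds on the whole cone, which proves the first claim.

For the second claim, let $w$ be an interior point of $[u,v]$, and work in the plane spanned by $u$ and $v$. For small $\varepsilon>0$, put $u'=-w+\varepsilon u$ and $v'=-w+\varepsilon v$. Each of the pairs $(u',v)$, $(u,v')$ and $(u',v')$ is linearly independent and has $-w$ in the interior of its cone. By definition,
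$$\Phi_{u,v}=\Phi_{u',v}+\Phi_{u,v'}-\Phi_{u',v'} .$$
By the first claim, $\Phi_{u,v}$ is therefore linear near $-w$ in this plane. It is also linear near $w$. So $\Phi^\circ_{u,v}$ is locally affine on the open segment, and by continuity it is affine on $[u,v]$. ∎

We now complete the proof of the proposition in three steps.

*Merging voters.* For $1\le l\le n$, define
$$P_l(w,v_{l+1},\dots,v_n)=P(w,\dots,w,v_{l+1},\dots,v_n).$$
This is a truthful rule in which the first $l$ voters act as one, because their reports can be changed one at a time (compare [5]).

Apply Lemma 4 to $P_l$. Let $O_l$ be the function it gives for the merged voter. If $l<n$, let $o_{l+1}$ be the function it gives for voter $l+1$. Put $o_1=O_1$. We choose each of these functions to be $g^\circ$ for an actual value function $g$. In particular,
$$O_n=h^\circ,\qquad\text{where }h(w)=\langle w,P(w,\dots,w)\rangle .$$

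For $l<n$, fix $v_{l+2},\dots,v_n$ outside a null set, and regard $P_l$ as a rule with two voters. By Fubini's theorem, $K^\circ\equiv O_{l+1}$, while $G_v^\circ\equiv O_l$ and $H_u^\circ\equiv o_{l+1}$ for almost all $u,v$.

By Lemma 5, the continuous function $O_{l+1}-O_l-o_{l+1}$ is affine on almost every segment, and hence on every segment. It vanishes at 0, so it is linear. Summing over $l$, we find a vector $b\in V$ with
$$h^\circ(w)=\sum_io_i(w)+\langle w,b\rangle .\tag{12}$$

*Changing one report.* Let $g$ be the value function of voter $i$ when the earlier voters report $w$ and the later voters report $v_{i+1},\dots,v_n$. For almost every $(w,v)$ and every $i$, we have $g^\circ\equiv o_i$, and $o_i$ is differentiable at $v_i$.

Let $\pi_i$ be the lottery when the first $i$ voters report $w$ and the rest report as in $v$. Then $\pi_{i-1}$ is a subgradient of $g$ at $v_i$. For $t>0$, sublinearity gives $g(-v_i-tw)-g(-v_i)\le t\,g(-w)$. Therefore
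$$t\langle w,\pi_{i-1}\rangle\le g(v_i+tw)-g(v_i)\le g^\circ(v_i+tw)-g^\circ(v_i)+t\,g(-w).$$
Divide by $t$, let $t\to0$, and use $\langle w,\pi_i\rangle=g(w)$. This gives
$$\langle w,\pi_i-\pi_{i-1}\rangle\ge g^\circ(w)-\langle w,\nabla g^\circ(v_i)\rangle=o_i(w)-\langle w,\nabla o_i(v_i)\rangle .$$

Sum over $i$. The left side telescopes to $h(w)-\langle w,P(v)\rangle$. Using (12), we obtain
$$\Big\langle w,\ b+\sum_i\nabla o_i(v_i)-P(v)\Big\rangle\ge-h(-w)\ge\min_{a\in A}w(a).$$
For almost every $v$, this holds for almost every $w$, and so for every $w$ by continuity. Taking $w$ to be each coordinate vector yields
$$0\le P(v)\le b+\sum_i\nabla o_i(v_i)\qquad\text{almost everywhere.}\tag{13}$$

*Normalizing.* Almost everywhere, $\nabla o_i$ is a sum of two lotteries, so its coordinates sum to 2. Evaluating (12) at the all-ones vector shows that the coordinates of $b$ sum to $2-2n$. The right side of (13) thus has total mass 2.

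Let $c_i\in V$ be the coordinatewise essential infimum of $\nabla o_i$. Since the $v_i$ vary independently, (13) implies $b+\sum_ic_i\ge0$. Define
$$q_i=\nabla o_i-c_i+\frac1n\Big(b+\sum_lc_l\Big).$$
Almost everywhere, each $q_i$ is nonnegative and has a constant coordinate sum, which we call $2\lambda_i$. Their sum is the right side of (13), so $\sum_i\lambda_i=1$.

Set $Q_i=q_i/(2\lambda_i)$. On the exceptional null sets, and when $\lambda_i=0$, let $Q_i$ be any fixed lottery. This gives (7). ∎
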